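# THE LAST ACTIONABLE TIME MAKES THE PRESERVATION CEILING EASIER TO PROVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that trains on certification evidence can catch up with the advice being certified. Anonymous (2027) bounds the probability that advice is both certified and still useful. That paper also computes the optimal high-confidence value exactly in a ridge-logistic learner. We give a short pathwise proof of the exact theorem. We draw all labels in advance and consider the last time at which any query schedule could leave the advice useful. Almost surely, this time is infinite exactly when one biased random walk reaches a fixed level. The converse and achievability both follow, in all parameter regimes at once. The proof needs no concentration inequality, change of measure, or estimator consistency. One application of Markov's inequality adds the finite-confidence rate. We also derive the general variational bound from a form without barriers. Its original proof is already a single union bound, and we claim no saving in length there.

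## 1 INTRODUCTION

Advice loses its value once the fallback learner makes the same decision. Testing the advice can bring that moment closer when the test data also train the fallback. Deployment then needs two events to coincide. *Certification* means that a level-$\alpha$ test has accepted the advice. *Actionability* means that the advice still beats the fallback.

Anonymous (2027), which we call the source paper, introduced this problem and proved two principal theorems about it. The structural theorem (its Theorem 2) bounds success by the probability of reaching a *preservation barrier*. The exact theorem (its Theorem 3) shows that such a bound is attained in a two-query ridge-logistic learner. The exact theorem carries the analytic work. Its converse uses exponential estimates that hold uniformly over adaptive policies, and its achievability proof has four cases. Yet the answer is a gambler's-ruin probability. This suggests a question:

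*Can the optimal value be read directly from the label sequences, before any policy is chosen?*

We show that it can. Once the labels for both queries are fixed, the learner depends only on how many labels of each kind it has read. If the walk formed by the first sequence stays above a fixed level, only finitely many pairs of counts are actionable. A strict enough certificate then arrives too late under every schedule. If the walk reaches that level, one policy is actionable infinitely often and can wait for certification at any level $\alpha$.

We prove both theorems at full strength and assume no result of the source paper. The simplification we claim is for the exact theorem.

**Paper organization.** Section 3 recalls the objective. Section 4 derives the structural theorem from a bound without barriers. Section 5 states the exact theorem and reduces it to two lemmas. Section 6 compares the proofs, and Section 7 discusses scope. Appendices A and B prove the two theorems, and Appendix C proves the rate. Appendix B does not depend on the other two.

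## 2 CLOSEST RELATED WORK

**Certification under evidence reuse.** The model and both theorems are due to Anonymous (2027), whose proofs are the only earlier ones we know. We keep four ingredients from its Appendix D: labels drawn in advance, the two-stage policy, the deterministic lower bound on certification time, and the oscillation of a centered walk. Its Appendix C.2 obtains an upper bound in a Bradley–Terry special case from a linear potential. Our inequality (10) is that potential for a general query angle. Our contribution is the explicit two-sided test in Lemma 1 and the pathwise dichotomy in Lemma 2. Together they replace the tail estimates and the case analysis.

**Adaptive sampling from fixed sequences.** Drawing every observation before the policy starts is the reward-stack construction for bandits (Lattimore & Szepesvári, 2020, Section 4.6). It is also standard that almost-sure limits survive adaptive sampling. Shin et al. (2019) prove consistency of sample means under adaptive sampling, stopping, and choice of arm, provided the chosen arm's count diverges. We apply the strong law to all pairs of counts at once, including pairs in which one count stays bounded.

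**Last-exit times.** Almost-sure convergence says that the last deviation of a given size occurs at a finite time. Hjort & Fenstad (1992) study this time for estimators. Our last actionable time is a two-index variable of the same kind.

## 3 CERTIFIED-AND-ACTIONABLE SUCCESS

We use the setting of the source paper. In each round, a predictable and possibly randomized policy $\pi$ chooses a query. It observes a response, and the learner moves to a state $U_t$. Let $\mathcal F_t$ be the history through round $t$. Write $P_+^\pi$ for the law in the world where the advice is beneficial.

The gain of the advice over the fallback is $\Delta(U_t)$. For a fixed margin $m$, actionability is the event $A_t=\{\Delta(U_t)\ge m\}$. A certificate is a stopping time $\tau_C^\alpha$ that is finite with probability at most $\alpha$ under every harmful world and every policy.

A *success event* for a bounded stopping time $\tau$ is an event $\mathcal S\in\mathcal F_\tau$ with $\mathcal S\subseteq\{\tau_C^\alpha\le\tau\}\cap A_\tau$. For a fixed certificate family, the optimal values are

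$$P^\star_{\alpha,T}=\sup_{\pi,\ \tau\le T,\ \mathcal S}P_+^\pi(\mathcal S),\qquad P_\alpha^\star=\sup_T P^\star_{\alpha,T}.$$

## 4 LATE ACTIONABILITY BOUNDS HIGH-CONFIDENCE SUCCESS

Success requires either an early certificate or a late actionable state. With $\tau$ ranging over bounded stopping times, define

$$\varepsilon_\alpha(n)=\sup_\pi P_+^\pi(\tau_C^\alpha<n),\qquad a(n)=\sup_{\pi,\tau}P_+^\pi(A_\tau,\ \tau\ge n).$$

The source paper divides the second event further. A barrier $B$ is a sequence of measurable sets, fixed independently of $\alpha$ and $\pi$. Let $\tau_B$ be the first time at which the learner's statistics enter the current set, and put

$$Q(B)=\sup_{\pi,T}P_+^\pi(\tau_B\le T),\qquad r_B(n)=\sup_{\pi,\tau}P_+^\pi(A_\tau,\ n\le\tau<\tau_B).$$

Let $\mathfrak B$ be the protocol's class of barriers with $r_B(n)\to0$.

**Theorem 1** (Variational bound; contains Theorem 2 of the source paper). *For every $\alpha$,*

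$$P_\alpha^\star\le\inf_{n\ge1}\{\varepsilon_\alpha(n)+a(n)\}\le\inf_{B\in\mathfrak B}\inf_{n\ge1}\{Q(B)+\varepsilon_\alpha(n)+r_B(n)\}.\tag{1}$$

*If $\lim_{\alpha\downarrow0}\varepsilon_\alpha(n)=0$ for each $n$, then*

$$\limsup_{\alpha\downarrow0}P_\alpha^\star\le\inf_{n\ge1}a(n)\le\inf_{B\in\mathfrak B}Q(B).\tag{2}$$

Appendix A gives the proof. The middle terms show that a barrier serves only to estimate late actionability. In the next section we control late actionability directly.

## 5 THE LAST ACTIONABLE TIME DETERMINES THE RIDGE-LOGISTIC OPTIMUM

### 5.1 THE EXACT PHASE

Fix $\lambda,b>0$ and $c\in(0,1)$, and set $s=\sqrt{1-c^2}$. Write $\sigma(z)=1/(1+e^{-z})$. The two queries $E$ and $S$ have features $x_E=(1,0)$ and $x_S=(c,s)$. In the beneficial world, each query returns a fresh Bernoulli label, with mean $p_E=\sigma(\delta_E)$ or $p_S=\sigma(\delta_S)$. Here $\delta_E,\delta_S>0$. In the harmful world both logits change sign.

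After seeing features $x_1,\dots,x_t$ and labels $Y_1,\dots,Y_t$, the fallback minimizes

$$\frac\lambda2\{(w_1+b)^2+w_2^2\}+\sum_{k\le t}\bigl\{\log(1+e^{x_k^\top w})-Y_k\,x_k^\top w\bigr\}.\tag{3}$$

The advice gains one when the minimizer has $w_1\le0$, and zero otherwise. Thus $A_t=\{w_1\le0\}$ for every margin $m\in(0,1]$.

The certificate is $\tau_C^\alpha=\inf\{t:\Lambda_t\ge1/\alpha\}$, where $\Lambda_t$ is the likelihood ratio of the beneficial world to the harmful one. A label $Y$ adds $\delta_E(2Y-1)$ or $\delta_S(2Y-1)$ to $\log\Lambda_t$, according to its query. Define

$$C=\lambda b-\frac{\lambda c\,\delta_S}{s^2},\qquad d=\lceil-2C\rceil,\qquad \rho=\frac{1-p_E}{p_E},\qquad v=\rho^{\max\{d,0\}}.$$

**Theorem 2** (Exact phase; Theorem 3 of the source paper). *Over all predictable $E/S$ policies and bounded stopping times,*

$$\boxed{\ \lim_{\alpha\downarrow0}\sup_TP^\star_{\alpha,T}=v=\begin{cases}1,&C\ge0,\\ \rho^{d},&C<0.\end{cases}\ }$$

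### 5.2 AN EXPLICIT TEST FOR ACTIONABILITY

Draw two independent i.i.d. label sequences with means $p_E$ and $p_S$, independently of any policy randomization. Let the $k$-th use of a query reveal the $k$-th label of its sequence. Given the past, the next revealed label has the required Bernoulli law. So one probability measure $P$ realizes $P_+^\pi$ for every policy.

Let $D_i$ be the number of ones minus the number of zeros among the first $i$ labels of $E$. Let $K_j$ be the number of ones among the first $j$ labels of $S$. The objective (3) ignores the order of the data. We can therefore call a pair $(i,j)$ *actionable* when the fit to these two prefixes has $w_1\le0$. Define two decreasing functions,

$$h(x)=\frac{\lambda b-x/2}{c},\qquad q(x)=\sigma\!\left(\frac{s^2h(x)}{\lambda}\right).$$

**Lemma 1** (Linear test). *The pair $(i,j)$ is actionable if and only if*

$$K_j\le h(D_i)+j\,q(D_i).\tag{4}$$

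The $E$ labels select a line, and the $S$ count must lie on or below it. That count grows at rate $p_S$, so the relevant comparison is between the slope and $p_S$. For an integer $x$, the condition $x\le-d$ is the same as $x\le2C$. Rearranging gives

$$x\le-d\iff h(x)\ge\lambda\delta_S/s^2\iff q(x)\ge p_S.\tag{5}$$

### 5.3 ONE EVENT DECIDES WHETHER ACTIONABILITY ENDS

Let $I=\inf\{i\ge0:D_i\le-d\}$. When $C\ge0$ we have $d\le0$, so $I=0$.

**Lemma 2** (Dichotomy). *Almost surely, the following hold.*

*(a) If $I=\infty$, only finitely many pairs are actionable.*

*(b) If $I<\infty$, the pair $(I,j)$ is actionable for infinitely many $j$.*

Define the *last actionable time*

$$R=\sup\{i+j:(i,j)\text{ is actionable}\}.$$

It depends on neither the policy nor $\alpha$. By Lemma 2, the events $\{R=\infty\}$ and $\{I<\infty\}$ agree almost surely.

Let $L=\max\{\delta_E,\delta_S\}$ and $n_\alpha=\lceil\log(1/\alpha)/L\rceil$. No policy certifies before $n_\alpha$, and no policy is actionable after $R$. On $\{I<\infty\}$, switching from $E$ to $S$ at time $I$ eventually succeeds. Hence, for every $\alpha\in(0,1)$,

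$$v=P(R=\infty)\ \le\ P_\alpha^\star\ \le\ P(R\ge n_\alpha).\tag{6}$$

The two sides meet as $\alpha\downarrow0$, which is Theorem 2. Appendix B proves both lemmas and (6).

### 5.4 FINITE CONFIDENCE

The limit needs no tail estimate. Adding one recovers the rate in equation (23) of the source paper.

**Proposition 1** (Rate). *There are constants $M,\kappa>0$, depending only on the model parameters, such that*

$$v\le P_\alpha^\star\le v+M\alpha^{\kappa/L}\qquad\text{for all }\alpha\in(0,1).\tag{7}$$

Appendix C gives the proof.

## 6 COMPARISON WITH THE EARLIER PROOF

Both proofs use the strong law, the gambler's-ruin formula, and the oscillation of a centered walk. Table 1 lists what each needs beyond these.

Table 1: Steps in the two proofs of the exact phase.

| Step | Source paper, Appendix D | This paper, Appendix B |
|---|---|---|
| Learner boundary | Inequality in an implicitly defined logit | Explicit inequality in the counts |
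| Paths that miss level $-d$ | Two schedule regimes, auxiliary thresholds, and two Chernoff sums | Two sequences tend to $+\infty$ |
| Converse | Policy-uniform exponential tail, with a likelihood-ratio split or a time split | One event inclusion |
| Achievability | Four cases, two of which use estimator consistency | One case |

The source paper has a shorter upper bound for $c=1/2$ and $C<0$ in its Appendix C.2. That argument still uses Ville's inequality, martingale concentration, a union bound over time, and the barrier decomposition. Our proof of Theorem 2 uses none of these, and it also gives the lower bound.

## 7 DISCUSSION

The exact phase comes from comparing a slope with a mean. Each downward step of the $E$ walk raises the slope in (4). Level $-d$ is the highest level at which that slope is at least $p_S$. Equality needs no separate treatment, because a Bernoulli count falls below its mean infinitely often.

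The upper bound in (6) holds path by path for every interleaving of the two sequences. Under the same threshold rule, a scheduler who sees all labels in advance therefore has the same limiting value $v$.

The argument uses the fact that the fit ignores the order of the data. It does not directly cover order-dependent learners such as stochastic gradient descent. Theorem 1 still applies to them.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The appendices contain all proofs. Appendix B.1 states the classical facts they use. No claim depends on computation.

## REFERENCES

Anonymous. More evidence makes advice easier to certify and harder to use. Manuscript under double-blind review for ICLR, 2027.

Rick Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

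William Feller. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, third edition, 1968.

Nils Lid Hjort and Grete Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *The Annals of Statistics*, 20(1):469–489, 1992.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Jaehyeok Shin, Aaditya Ramdas, and Alessandro Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

## A PROOF OF THE VARIATIONAL BOUND

*Proof of Theorem 1.* On a success event, $\tau_C^\alpha\ge n$ forces $\tau\ge n$, and $A_\tau$ holds. So $P_\alpha^\star\le\varepsilon_\alpha(n)+a(n)$. Splitting on whether $\tau_B\le\tau$ gives $a(n)\le Q(B)+r_B(n)$. Taking infima proves (1). For (2), let $\alpha\downarrow0$ in the first inequality and $n\to\infty$ in the second, then take infima. □

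This is the source paper's union bound, taken in two steps.

## B PROOF OF THE EXACT PHASE

### B.1 CLASSICAL FACTS

We use three facts about coin tossing.

1. **Strong law** (Durrett, 2019, Chapter 2). Almost surely, $D_i/i\to2p_E-1>0$ and $K_j/j\to p_S$.

2. **Gambler's ruin** (Feller, 1968, Section XIV.2). For an integer $k\ge1$, the walk $(D_i)$ reaches $-k$ with probability $\rho^k$. Hence $P(I<\infty)=v$.

3. **Oscillation.** Almost surely, $K_j\le jp_S$ for infinitely many $j$.

For completeness, here is the usual proof of the third fact. By the central limit theorem, $P(K_j-jp_S\le-\sqrt j)$ has a positive limit. The tail event $\{\liminf_j(K_j-jp_S)=-\infty\}$ therefore has positive probability. By Kolmogorov's zero–one law, it has probability one.

### B.2 THE LINEAR TEST

*Proof of Lemma 1.* The objective (3) is smooth and strongly convex. Let $w$ be its minimizer, and put $u=K_j-j\sigma(cw_1+sw_2)$. The $E$ prefix contains $(i+D_i)/2$ ones, so the stationarity equations are

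$$c\{u-h(D_i)\}=\lambda w_1+i\{\sigma(w_1)-\tfrac12\},\qquad\lambda w_2=su.\tag{8}$$

The first shows that $u-h(D_i)$ has the sign of $w_1$. Substituting the second into the definition of $u$ gives

$$K_j=u+j\,\sigma(cw_1+s^2u/\lambda).\tag{9}$$

If $w_1\le0$, then $u\le h(D_i)$, and (9) gives $K_j\le h(D_i)+jq(D_i)$. If $w_1>0$, then $u>h(D_i)$, and (9) gives $K_j>h(D_i)+jq(D_i)$. □

### B.3 THE DICHOTOMY

*Proof of Lemma 2.* (a) Put $\bar q=q(1-d)$. By (5), $\bar q<p_S$. If $I=\infty$, then $D_i\ge1-d$ and $q(D_i)\le\bar q$ for every $i$. By Lemma 1, every actionable pair then satisfies

$$\tfrac12D_i+c\,(K_j-j\bar q)\le\lambda b.\tag{10}$$

By the strong law, the first term tends to $+\infty$ with $i$, and the second tends to $+\infty$ with $j$. In particular, both are bounded below. So (10) bounds each term above, which leaves only finitely many values of $i$ and of $j$.

(b) If $I<\infty$, then (5) gives $h(D_I)>0$ and $q(D_I)\ge p_S$. By Lemma 1, the pair $(I,j)$ is actionable whenever $K_j\le jp_S$. By oscillation, this happens for infinitely many $j$. □

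### B.4 CONVERSE AND ACHIEVABILITY

*Proof of Theorem 2.* Lemma 2 and gambler's ruin give $P(R=\infty)=P(I<\infty)=v$. Fix $\alpha\in(0,1)$.

*Converse.* Since $\log\Lambda_t\le Lt$, success at time $\tau$ requires $\tau\ge n_\alpha$. The two query counts at that time form an actionable pair with sum $\tau$, so $R\ge\tau$. Every success event of every policy thus lies in $\{R\ge n_\alpha\}$. This gives $P_\alpha^\star\le P(R\ge n_\alpha)$.

*Achievability.* Query $E$ until time $I$, and query $S$ from then on. This policy is predictable. Almost surely on $\{I<\infty\}$,

$$\log\Lambda_{I+j}=\delta_ED_I+\delta_S(2K_j-j)\longrightarrow\infty,$$

so the certificate arrives. By Lemma 2(b), the stopping time $\tau^*=\inf\{t\ge\tau_C^\alpha:A_t\text{ holds}\}$ is then finite. For each $T$, the event $\{\tau^*\le T\}$ is a success event for $\tau^*\wedge T$. Letting $T\to\infty$ gives $P_\alpha^\star\ge P(I<\infty)=v$.

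This proves (6). As $\alpha\downarrow0$, the events $\{R\ge n_\alpha\}$ decrease to $\{R=\infty\}$. Hence $P_\alpha^\star\to v$. □

## C FINITE-CONFIDENCE BOUNDS

*Proof of Proposition 1.* The bounded variables $D_1/2$ and $c(K_1-\bar q)$ have positive means. For a small enough $\theta>0$, there is therefore a $\kappa>0$ with

$$\mathbb E\,e^{-\theta D_1/2}\le e^{-2\kappa},\qquad\mathbb E\,e^{-\theta c(K_1-\bar q)}\le e^{-2\kappa}.$$

By independence and Markov's inequality, a fixed pair $(i,j)$ satisfies (10) with probability at most $e^{\theta\lambda b-2\kappa(i+j)}$. On $\{I=\infty,\ R\ge n\}$, some pair with $i+j\ge n$ satisfies (10). For such pairs, $2(i+j)\ge n+i+j$. Hence

$$P(R\ge n)\le v+e^{\theta\lambda b}\sum_{i+j\ge n}e^{-2\kappa(i+j)}\le v+Me^{-\kappa n},\qquad M=\frac{e^{\theta\lambda b}}{(1-e^{-\kappa})^2}.$$

Take $n=n_\alpha$ and apply (6). □

**Risk-controlled deployment.** The source paper's converse also covers any $\mathcal S\in\mathcal F_\tau$ with $\mathcal S\subseteq A_\tau$ and harmful-world probability $P_-^\pi(\mathcal S)\le\alpha$. The variable $R$ handles this case too. On $\{\tau<n\}$, the likelihood ratio is at most $e^{Ln}$. On $\mathcal S\cap\{\tau\ge n\}$, we have $R\ge n$. Therefore

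$$P_+^\pi(\mathcal S)\le e^{Ln}\alpha+P(R\ge n).$$

The right side does not depend on $\pi$, $\tau$, or $\mathcal S$. Letting $\alpha\downarrow0$ and then $n\to\infty$ gives the same ceiling $v$.
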